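\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{corollary}{Corollary}
\newtheorem*{axiomstar}{Axiom 3*}
\newtheorem*{theoremstar}{Theorem 2*}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rl}{\underline{r}}
\newcommand{\rh}{\overline{r}}

\title{\bf Pareto-Improving Pricing:\\ A Short Proof of the Three-Tier Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kang and Dworczak (2026) ask how many priority tiers are needed to Pareto-improve on equal treatment when agents with quasilinear utility have continuously distributed values for quality. They show that two tiers fail if dispersion lowers average quality, and that three succeed if assignments can be randomized and the loss can be made small relative to the dispersion. This note gives a short proof under the same assumptions. The three tiers receive the worse of two random units, one random unit, and the better of two random units. These tiers are feasible because they only rearrange the supply. Selling the upgrade at a higher price than is paid for the downgrade funds a rebate that makes every agent strictly better off.
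\\[2ex]
{\em JEL classification}: D82, D47, D63\\[1ex]
{\em Keywords}: priority pricing, Pareto improvements, Gini mean difference
\end{abstract}

\section{Introduction}

A toll lane, or a paid shortcut through airport security, helps those who are in a hurry and delays everyone else. When unequal treatment also worsens service on average, it is not obvious that the revenue can compensate all who lose. \citet{kd26}, henceforth KD, show that the answer depends on the number of tiers. In their model, agents have quasilinear utility and continuously distributed private values for quality. If every departure from equal treatment lowers average quality, no two-tier system is a Pareto improvement. If the designer can randomize, and the loss in average quality can be made small relative to the gains above the benchmark, some three-tier system makes everyone strictly better off.

The purpose of this note is to give a simpler proof of these results. The positive result is the substantial one, and it follows from a single construction. Take a feasible supply of units of unequal quality, and draw three units at random for every three agents. The middle-tier agent gets the first unit. The high-tier agent gets the better of the other two, and the low-tier agent gets the remaining one. Every unit is used, so the scheme is feasible. The expected qualities are $\mu-d$, $\mu$, and $\mu+d$, where $\mu$ is average quality and $d$ measures dispersion.

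The designer now acts as a dealer. She buys $d$ units of quality from each agent in the bottom third of the population and sells them, at a higher price, to the top third. Her profit is a fixed positive multiple of $d$, and she rebates it equally. Any agent can collect the rebate while staying in the middle tier. Everyone therefore gains once the loss in average quality is small relative to $d$.

Section~\ref{sec:framework} recalls the model, and Section~\ref{sec:main} states and proves the results. Section~\ref{sec:applications} works out a lane-pricing example and treats KD's extension to type-dependent costs. Section~\ref{sec:conclusion} concludes.

\subsection{Related Literature}

The model and all the theorems below are due to KD. Their proof has two technical parts. The first is a decomposition of utility for arbitrary mechanisms, obtained by averaging the envelope formula over types and applying Stieltjes integration by parts. The second is a feasibility argument. They define the outer qualities by formulas in the partial moments of a feasible distribution, check that these are correctly ordered and lie in $[0,1]$, and verify the convex order through one family of inequalities below the benchmark and another above it. The proof here needs neither part. Its tiers are defined as lotteries over the existing supply, and its payoffs are read off a three-item menu.

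I retain KD's choice of the terciles as thresholds, as well as their insight that the gain comes from pricing two margins at different rates. The proof of the two-tier result formalizes the intuition in their introduction and contains no new idea. The new step is the use of the better and the worse of two draws.

The other ingredients are classical. The quantity $2d$ is Gini's mean difference, and its relations to the extremes of two draws and to the mean absolute deviation are well known; see \citet{ys13}. Bid--ask mechanisms for agents who may be either buyers or sellers are studied by \citet{lr01}. The observation that the worst-off type is the one who on average neither buys nor sells is central to \citet{cgk87}. Earlier Pareto improvements from priority pricing include those of \citet{cw87}, \citet{gs10}, and \citet{hall18}; KD explain why those settings generally lack the tradeoff between dispersion and average quality.

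\section{Framework}\label{sec:framework}

\subsection{Setup and Outcomes}

A unit mass of agents have private types $r$, with distribution $G$. This distribution has a positive continuous density on $[\rl,\rh]$, where $0\le\rl<\rh<\infty$. Expected quality $Q\in[0,1]$ and payment $p$ give type $r$ the utility $rQ-p$.

The designer picks a distribution $F$ of expected qualities from a feasible set $\calF\subseteq\Delta([0,1])$. The number of \emph{tiers} is the number of points in the support of $F$. As in KD, the mechanism that \emph{implements} $F$ assigns $Q(r)=F^{-1}(G(r))$, up to a null set, and its payments and utilities $u(r):=rQ(r)-p(r)$ are determined by
\begin{equation}\label{eq:implement}
u(r)=u(\rl)+\int_{\rl}^r Q(t)\,\dd t
\qquad\text{and}\qquad
\int p\,\dd G=0.
\end{equation}
These are the usual conditions for incentive compatibility and budget balance.

\subsection{Pareto Improvements}

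Let $Q_0:=\sup_{F\in\calF}\E_F[Q]$. The \emph{equity benchmark} gives everyone $Q_0$ free of charge; the point mass $\delta_{Q_0}$ is assumed feasible. A feasible $F$ is a \emph{Pareto improvement} if $u(r)\ge rQ_0$ for all $r$, strictly so on a set of positive mass. It is a \emph{strict Pareto improvement} if $u(r)>rQ_0$ for all $r$.

\subsection{Feasible Policies}

A \emph{mean-preserving contraction} of $F$ is the law of a conditional expectation of a random variable with law $F$. KD's three axioms are as follows.

\begin{axiom}[Randomization]\label{ax:rand}
Every mean-preserving contraction of a feasible distribution is feasible.
\end{axiom}

\begin{axiom}[Friction]\label{ax:fric}
Every feasible $F\neq\delta_{Q_0}$ has $\E_F[Q]<Q_0$.
\end{axiom}

\begin{axiom}[Smoothness]\label{ax:smooth}
For each $\e>0$, some feasible $F$ satisfies
\[
\E_F[(Q-Q_0)_+]>0\qquad\text{and}\qquad Q_0-\E_F[Q]\le\e\,\E_F[(Q-Q_0)_+].
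\]
\end{axiom}

Axiom~\ref{ax:rand} will be used only for \emph{pooling}: if a feasible $F$ is a mixture $\sum_i\pi_iF_i$ of finitely many lotteries with means $Q_i$, then $\sum_i\pi_i\delta_{Q_i}$ is feasible. Indeed, draw $I$ according to $\pi$ and then $X$ according to $F_I$. Then $X$ has law $F$, and $\E[X\mid I]=Q_I$.\footnote{KD also express contractions through integrated quantiles, and pooling satisfies that definition directly. Let $\bar F$ be the law of $Q_I$, and let $A$ be an event of probability $x$ on which $Q_I$ takes its lowest values, with ties broken by independent randomization. Then $\int_0^x\bar F^{-1}=\E[Q_I\mathbf 1_A]=\E[X\mathbf 1_A]\ge\int_0^xF^{-1}$, with equality at $x=1$.}

\section{Main Results}\label{sec:main}

\subsection{Statement and Discussion of Main Results}

\begin{theorem}[KD]\label{thm:two}
If Axiom~\ref{ax:fric} holds, no two-tier distribution is a Pareto improvement.
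\end{theorem}

\begin{theorem}[KD]\label{thm:three}
If Axioms~\ref{ax:rand} and~\ref{ax:smooth} hold, some three-tier distribution is a strict Pareto improvement.
\end{theorem}

KD's construction has further features that are not part of the statement of Theorem~\ref{thm:three}: its tiers are equally large, and its middle tier has exactly the benchmark quality. Corollary~\ref{cor:middle} below recovers these as well.

\subsection{Proofs of Main Results}

With two tiers, one type is indifferent between everything on the menu. He is therefore as well off as with the average item, which offers average quality at price zero.

\paragraph{Proof of Theorem~\ref{thm:two}.}
Let $\pi\in(0,1)$ be the mass of the lower tier, and let $r_0:=G^{-1}(\pi)>0$. Since $Q$ is constant on each side of $r_0$, \eqref{eq:implement} gives $u(r)-u(r_0)=(r-r_0)Q(r)$, that is, $u(r_0)=r_0Q(r)-p(r)$. Averaging over $r$ yields $u(r_0)=r_0\E_F[Q]$, which is less than $r_0Q_0$ by Axiom~\ref{ax:fric}.\qed

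\bigskip
Without Axiom~\ref{ax:fric}, the same line gives $u(r_0)\le r_0Q_0$, so a two-tier improvement is never strict. With three tiers, the designer can buy quality at one price and sell it at another.

\paragraph{Proof of Theorem~\ref{thm:three}.}
Let $a:=G^{-1}(1/3)<b:=G^{-1}(2/3)$. Fix $\e>0$ with $\rh\e<(b-a)/3$, and take $F$ from Axiom~\ref{ax:smooth}. Let $X$ and $X'$ be independent draws from $F$, and put $\mu:=\E[X]\le Q_0$ and $d:=\E[(X-X')_+]$. By Jensen's inequality in $X'$,
\[
d\ge\E[(X-\mu)_+]\ge\E[(X-Q_0)_+]>0,
\qquad\text{so}\qquad Q_0-\mu\le\e d.
\]
With $s:=(b-a)d/3$, offer the following menu.
\begin{center}
\begin{tabular}{llll}
\toprule
tier & lottery & expected quality & payment\\
\midrule
low & $\min\{X,X'\}=X-(X-X')_+$ & $\mu-d$ & $-ad-s$\\
middle & $X$ & $\mu$ & $-s$\\
high & $\max\{X,X'\}=X'+(X-X')_+$ & $\mu+d$ & $bd-s$\\
\bottomrule
\end{tabular}
\end{center}
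The minimum and maximum merely reorder $X$ and $X'$, so the laws of the three lotteries average to $F$. By pooling, it is feasible to give each of the three expected qualities to a third of the agents.

Relative to the middle tier, type $r$ gains $(a-r)d$ in the low tier and $(r-b)d$ in the high tier. Hence types below $a$ choose low, types above $b$ choose high, and the rest choose middle. Each tier attracts a third of the agents, the three payments sum to zero, and utility is continuous in $r$ with slope equal to the chosen quality. So \eqref{eq:implement} holds. Since every type can choose the middle tier,
\[
u(r)-rQ_0\;\ge\; s-r(Q_0-\mu)\;\ge\; d\left(\frac{b-a}{3}-\rh\e\right)\;>\;0.\tag*{$\square$}
\]

\bigskip
This completes the proof of the main results. For the refinements, note that the pricing step does not need equally spaced qualities. Let $Q_L<Q_M<Q_H$ have masses $m$, $1-2m$, and $m$, and put $a:=G^{-1}(m)$ and $b:=G^{-1}(1-m)$. Charge $-a(Q_M-Q_L)-s$, $-s$, and $b(Q_H-Q_M)-s$, respectively. Agents again sort at $a$ and $b$, and
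\begin{equation}\label{eq:spread}
u(r)\ge rQ_M+s,\qquad\text{where}\quad s:=m\bigl[b(Q_H-Q_M)-a(Q_M-Q_L)\bigr]
\end{equation}
is the rebate that balances the budget. For $Q_M=Q_0$, this is KD's expression for the middle-tier subsidy.

\begin{corollary}\label{cor:middle}
Under Axioms~\ref{ax:rand} and~\ref{ax:smooth}, there is a strict Pareto improvement with three tiers of equal mass, in which the middle quality is $Q_0$, the high tier pays a fee, and the other two tiers receive money.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:three}, let the middle and high tiers exchange lotteries with probability $\theta:=(Q_0-\mu)/d\le\e<1/3$. The three laws still average to $F$, and their means become
\[
Q_0-(1+\theta)d\;<\;Q_0\;<\;Q_0+(1-2\theta)d.
\]
By \eqref{eq:spread}, every type gains at least $s=\frac d3\bigl[b-a-(2b+a)\theta\bigr]\ge d\bigl(\frac{b-a}3-\rh\e\bigr)>0$. The two lower tiers have negative payments, so the high tier has a positive one.
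\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Lane Pricing}

Suppose that a road has a fast lane carrying a share $h$ of the traffic, and a slow lane carrying the rest. The three tiers in the proof of Theorem~\ref{thm:three} then use the fast lane with probabilities $h^2$, $h$, and $2h-h^2$. These average to $h$, so the lane loads are respected.

\begin{example}
Let types be uniform on $[0,1]$, and let a lane with load $x$ have quality $1-x/2$. With $h=\frac12-\eta$, the lane qualities are $\frac34\pm\frac\eta2$ and average quality is $\mu=\frac34-\eta^2$. Thus $Q_0=\frac34$ and $d=(\frac14-\eta^2)\eta$. Every commuter gains at least
\[
s-(Q_0-\mu)=\tfrac19\left(\tfrac14-\eta^2\right)\eta-\eta^2,
\]
which is positive at $\eta=0.02$. The tiers then use the fast lane on about $23$, $48$, and $73$ percent of trips.
\end{example}

\subsection{Type-Dependent Costs}

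To cover insurance under adverse selection, KD replace Axiom~\ref{ax:smooth} with the following condition, in which $\kappa$ is the marginal cost of quality at each quantile.

\begin{axiomstar}[Generalized Smoothness]
There is a continuous $\kappa:[0,1]\to(0,\infty)$ with $\rh/\kappa(1)>\rl/\kappa(0)$ and the following property. For each bounded nondecreasing $f:[0,1]\to\mathbb R$ with $\int_0^1\kappa f<0$, there are $\e_n\downarrow0$ and $F_n\in\calF$ such that $(F_n^{-1}-Q_0)/\e_n\to f$ in $L^1[0,1]$.
\end{axiomstar}

\begin{theoremstar}[KD]
If Axioms~\ref{ax:rand} and 3* hold, some three-tier distribution is a strict Pareto improvement.
\end{theoremstar}

The proof is in Appendix~\ref{app:proof}. It begins as KD's does, by pooling within three quantile intervals. Their second round of pooling, which moves the middle quality to $Q_0$, is not needed for the statement, because \eqref{eq:spread} allows any middle quality.

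\section{Concluding Remarks}\label{sec:conclusion}

A two-tier menu trades quality at a single price, so it gives the marginal agent nothing to set against a fall in average quality. A three-tier menu has a bid--ask spread, and the profit from that spread can be shared by all. When the designer can randomize, comparing two random units turns any nondegenerate feasible distribution into such a menu. The smoothness axiom is needed only to ensure that the profit exceeds the loss.

\appendix
\section{Proof of Theorem 2*}\label{app:proof}

Choose $t$ with $\rl/\rh<t<\kappa(0)/\kappa(1)$. By continuity, for a small enough $m\in(0,1/2)$, the thresholds $a:=G^{-1}(m)$ and $b:=G^{-1}(1-m)$ satisfy $tb>a$, and $t\int_{1-m}^1\kappa<\int_0^m\kappa$. Let $f$ equal $-1$, $0$, and $t$ on $[0,m)$, $[m,1-m)$, and $[1-m,1]$, respectively. Then $\int_0^1\kappa f<0$, so Axiom 3* provides $\e_n$ and $F_n$.

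Pool $F_n$ within these three quantile intervals. The result is feasible by Axiom~\ref{ax:rand}, and by $L^1$ convergence its qualities are
\[
Q_L=Q_0-\e_n+o(\e_n),\qquad Q_M=Q_0+o(\e_n),\qquad Q_H=Q_0+t\e_n+o(\e_n).
\]
These are strictly ordered for large $n$. By \eqref{eq:spread}, every type $r$ satisfies
\[
u(r)-rQ_0\;\ge\; s-\rh\,|Q_M-Q_0|\;=\;m(tb-a)\e_n+o(\e_n).
\]
The right-hand side does not depend on $r$ and is positive for large $n$.\qed

\end{document}
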